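# Expectile scores preserve the correlation structure of longitudinal errors, up to constants

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized expectile estimating equations (GEEE) borrow the working correlations of GEE, on the premise that expectile scores, unlike quantile scores, retain the correlation structure of the errors. Taken literally, this premise fails even for Gaussian AR(1) errors. Here, we prove that it holds in the sense that governs efficiency. Let the error be a random intercept plus independent moving averages with convex, nonincreasing coefficients and arbitrary innovation laws of finite variance. This covers positively correlated AR(1), exchangeable and long-memory errors, and their sums. Then the covariance matrix of the scores lies, in the Loewner order, between two multiples of that of the errors, and the multiples depend only on the level $\tau$. The worst-case efficiency of the errors' own correlation matrix has exact order $\min(\tau,1-\tau)^{8/3}$. For Gaussian copulas we find the exact constant, which is 81% for normal errors at $\tau=0.9$. No other $L_p$-quantile has the preservation property.

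**Keywords:** Expectile regression, quantile regression, GEE, working correlation, linear process, spectral density.

## 1 Introduction

Longitudinal studies follow the same subjects over time. Their analysis must handle two features at once: 1. the measurements of a subject are dependent; and 2. the regressors may change the spread of the response as well as its mean.

Generalized estimating equations (GEE) handle the first feature through a working correlation matrix (Liang and Zeger, 1986). Quantile regression handles the second, but the two are hard to combine (Marino and Farcomeni, 2015). The working matrix has to describe the scores, which are nonlinear functions of the errors. For example, AR(1) errors do not give AR(1) quantile scores (Leng and Zhang, 2014).

For this reason, Barry, Oualkacha and Charpentier (2018) replaced quantiles by the expectiles of Newey and Powell (1987). They argued that their estimator, the GEEE, carries over the correlation structures of GEE, and they supported this with simulations. They did not prove that the expectile score preserves these structures, and in the literal sense it does not (Theorem 2).

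Efficiency does not require the covariance matrices of the scores and the errors to be proportional. It requires them to be comparable as quadratic forms. This is still demanding. The eigenvalues of a large AR(1) matrix with parameter $0.99$ range over a factor of nearly $40{,}000$, so bounds on individual correlations say little.

Nonlinear transformations of time series have been studied at length. For Gaussian series, Hermite expansions give the transformed autocorrelations (Granger and Newbold, 1976; Dittmann and Granger, 2002). For non-Gaussian linear processes, Ho and Hsing (1997) and Sang and Sang (2017) describe partial sums and memory parameters, which concern low frequencies. The dependence measures of Wu (2005) bound the transformed spectrum by a multiple of the original spectrum at frequency zero. For AR(1) errors, that bound loses a factor $\{(1+\rho)/(1-\rho)\}^2$ at the highest frequency. Koike, Lin and Wang (2024) characterize the very special laws whose correlations are exactly invariant under all transformations. We know of no earlier comparison that is uniform over frequencies, strengths of dependence and innovation laws.

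In this paper, we prove such a comparison. Let $\boldsymbol\Sigma$ and $\boldsymbol\Sigma_\tau$ be the covariance matrices of the errors and of their $\tau$-expectile scores. Put $a=\min(\tau,1-\tau)$ and $b=1-a$. For the error processes described in the abstract,

$$\frac{a^2}{11}\Big(\frac ab\Big)^{2/3}\boldsymbol\Sigma\ \preceq\ \boldsymbol\Sigma_\tau\ \preceq\ 60\,b^2\,\boldsymbol\Sigma, \tag{1}$$

whatever the number and the spacing of the visits.

Our main contributions are: 1. proving (1) and showing that its dependence on $\tau$ is optimal; 2. finding the exact constants for Gaussian copulas; 3. showing that quantiles, and all $L_p$-quantiles other than expectiles, lack this property; and 4. showing that the efficiency of any working covariance at the mean carries over to every expectile, up to a factor that depends only on $\tau$.

The key step of the proof writes a time shift as a product of exchanges of two innovations. Two disjoint exchanges make a contribution whose sign is fixed by the convexity of the score. Overlapping exchanges are few enough to be bounded directly. This sign argument was suggested by the Gaussian identity of Price (1958) and by the interpolation formula of Houdré, Pérez-Abreu and Surgailis (1998) for infinitely divisible laws. We also use martingale projections, as in Wu (2005), and a summation by parts in the spirit of the Eneström–Kakeya theorem.

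Section 2 introduces the model and the measure of efficiency. Section 3 states the preservation results, first for Gaussian copulas and then for general errors. Section 4 gives numerical values, Section 5 applies the results to the choice of a working correlation, and Section 6 concludes. The proofs are in the **supplementary material**, which follows the references.

## 2 Models and Methods

**Notations.** We write $\boldsymbol A\preceq\boldsymbol B$ when $\boldsymbol B-\boldsymbol A$ is positive semidefinite. For covariance matrices indexed by $\mathbb Z$, this refers to all finite principal submatrices. The entrywise $k$-th power of $\boldsymbol R$ is $\boldsymbol R^{\circ k}$. The AR(1) matrix is $\boldsymbol P_\rho=(\rho^{|s-t|})$, with $0^0=1$. A function has *slopes in $[a,b]$* if all its difference quotients lie in $[a,b]$.

### 2.1 Expectile and expectile score

Fix $\tau\in(0,1)$ and let $\psi_\tau(u)=|\tau-\mathbb 1(u\le0)|$. Let $(\varepsilon_t)_{t\in\mathbb Z}$ be a strictly stationary process with finite variance. Its expectile $\mu_\tau$ is the unique number for which the score

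$$\phi_\tau(u)=\psi_\tau(u-\mu_\tau)\,(u-\mu_\tau)$$

satisfies $\mathbb E\phi_\tau(\varepsilon_0)=0$. The score is convex or concave, and has slopes in $[a,b]$. We put

$$\lambda=b/a,\qquad \bar\psi_\tau=\mathbb E\psi_\tau(\varepsilon_0-\mu_\tau)\in[a,b].$$

The covariance matrix of $(\phi(\varepsilon_t))$ is denoted by $\boldsymbol\Sigma_\phi$, so that $\boldsymbol\Sigma_\tau=\boldsymbol\Sigma_{\phi_\tau}$.

### 2.2 GEEE and its efficiency

Subject $i$ is observed at finitely many integer times, according to

$$y_{it}=\boldsymbol x_{it}^{\mathsf T}\boldsymbol\beta_\tau+s_{it}(\varepsilon_{it}-\mu_\tau),\qquad s_{it}>0.$$

The *design* consists of the visit times, the regressor matrix $\boldsymbol X_i$ and the scales $\boldsymbol S_i=\operatorname{diag}(s_{it})$. Subjects are independent and identically distributed, and the errors are independent of the design. The heteroscedastic model $y_{it}=\boldsymbol x_{it}^{\mathsf T}\boldsymbol\beta+(\boldsymbol x_{it}^{\mathsf T}\boldsymbol\gamma)\varepsilon_{it}$, with $\boldsymbol x_{it}^{\mathsf T}\boldsymbol\gamma>0$, has this form at every level.

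Given positive definite working covariances $\boldsymbol V_i$ that depend on the design, the GEEE estimator solves

$$\sum_i\boldsymbol X_i^{\mathsf T}\boldsymbol V_i^{-1}\big(\psi_\tau(e_{it})e_{it}\big)_t=\boldsymbol 0,\qquad e_{it}=y_{it}-\boldsymbol x_{it}^{\mathsf T}\boldsymbol\beta.$$

Let $\boldsymbol\Omega_i=\boldsymbol S_i\boldsymbol\Sigma_\tau\boldsymbol S_i$, where $\boldsymbol\Sigma_\tau$ is restricted to the visit times. Dropping the index $i$, assume that the matrices

$$\boldsymbol D_1=\mathbb E[\boldsymbol X^{\mathsf T}\boldsymbol V^{-1}\boldsymbol X],\quad \boldsymbol D_0=\mathbb E[\boldsymbol X^{\mathsf T}\boldsymbol V^{-1}\boldsymbol\Omega\boldsymbol V^{-1}\boldsymbol X],\quad \boldsymbol D_*=\mathbb E[\boldsymbol X^{\mathsf T}\boldsymbol\Omega^{-1}\boldsymbol X]$$

are finite and invertible. Define

$$\mathcal V_\tau(\boldsymbol V)=\bar\psi_\tau^{-2}\boldsymbol D_1^{-1}\boldsymbol D_0\boldsymbol D_1^{-1},\qquad \mathcal V_\tau^*=\bar\psi_\tau^{-2}\boldsymbol D_*^{-1},\qquad \operatorname{Eff}_\tau(\boldsymbol V)=\inf_{\boldsymbol v\ne\boldsymbol 0}\frac{\boldsymbol v^{\mathsf T}\mathcal V^*_\tau\boldsymbol v}{\boldsymbol v^{\mathsf T}\mathcal V_\tau(\boldsymbol V)\boldsymbol v}.$$

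Under the usual regularity conditions, $\mathcal V_\tau(\boldsymbol V)$ is the asymptotic covariance of the GEEE estimator (Barry et al., 2018, Theorem 3). The matrix $\mathcal V_\tau^*$ is the efficiency bound for the conditional expectile restriction at level $\tau$ (Chamberlain, 1987). Our efficiency statements concern these two matrices.

The *distortion* between two stationary covariance matrices is

$$K(\boldsymbol\Gamma,\boldsymbol R)=\sup_{\boldsymbol v}\frac{\boldsymbol v^{\mathsf T}\boldsymbol\Gamma\boldsymbol v}{\boldsymbol v^{\mathsf T}\boldsymbol R\boldsymbol v}\Big/\inf_{\boldsymbol v}\frac{\boldsymbol v^{\mathsf T}\boldsymbol\Gamma\boldsymbol v}{\boldsymbol v^{\mathsf T}\boldsymbol R\boldsymbol v},$$

where $\boldsymbol v$ ranges over the nonzero sequences of finite support. Its meaning is given by the classical Kantorovich inequality (see Watson, 1955).

**Proposition 1.** *Let $K=K(\boldsymbol\Sigma_\tau,\boldsymbol R)$. The infimum over all designs of $\operatorname{Eff}_\tau(\boldsymbol S\boldsymbol R\boldsymbol S)$ equals $4K/(1+K)^2$, read as $0$ if $K=\infty$.*

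Thus a working correlation is uniformly efficient, up to a constant, exactly when its distortion is bounded.

## 3 Preservation properties

We first treat Gaussian copulas, for which the constants can be computed exactly. We then turn to errors with arbitrary innovation laws, which are the main subject of the paper.

### 3.1 Preservation for Gaussian copula errors

We use the following conditions.

**A1.** $\varepsilon_t=G(Z_t)$, where $(Z_t)$ is a stationary standard Gaussian process with correlation matrix $\boldsymbol R$.

**A2.** $\boldsymbol R=\int\boldsymbol P_\rho\,\nu(d\rho)$ for a probability measure $\nu$ on $[0,1]$ that is not concentrated at $1$.

**A3.** $G$ is nondecreasing, nonconstant and locally absolutely continuous, with $\mathbb E G'(Z_0)^2<\infty$.

Condition **A2** contains the independent structure, the exchangeable and AR(1) structures with positive correlation, and their mixtures. Conditions **A1**–**A3** cover the error processes simulated by Barry et al. (2018).

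**Theorem 1.** *Assume **A1**–**A3** and let $g=\phi_\tau\circ G$. Then*

$$\{\mathbb E g'(Z_0)\}^2\,\boldsymbol R\ \preceq\ \boldsymbol\Sigma_\tau\ \preceq\ \mathbb E\{g'(Z_0)^2\}\,\boldsymbol R .$$

*The supremum of $K(\boldsymbol\Sigma_\tau,\boldsymbol R)$ over **A2** equals $\mathbb E\{g'(Z_0)^2\}/\{\mathbb Eg'(Z_0)\}^2$.*

For a single visit, these are the variance bounds of Chernoff (1981) and Cacoullos (1982). The theorem says that the same constants serve for any number of visits. The next result locates the difference between expectiles and quantiles.

**Theorem 2.** *Let $(\varepsilon_t)$ be a standard Gaussian AR(1) process with parameter $\rho\in(0,1)$.*

*(a) If $\tau\ne1/2$, then $\boldsymbol\Sigma_\tau$ is not a multiple of an AR(1) matrix.*

*(b) For any $\tau$, the covariance matrix $\boldsymbol\Sigma^Q_\tau$ of the $\tau$-quantile scores satisfies $\inf_{|\alpha|<1}K(\boldsymbol\Sigma^Q_\tau,\boldsymbol P_\alpha)\to\infty$ as $\rho\to1$.*

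Neither score preserves AR(1) exactly. For expectiles the distortion stays bounded. For quantiles it diverges, however the working parameter is chosen.

### 3.2 Preservation for general errors

We now assume the following.

**B1.** $\varepsilon_t=\xi+\sum_l\sum_{j\ge0}c_{lj}\,\eta_{l,t-j}$, with finitely or countably many components $l$, and $0<\sum_{l,j}c_{lj}^2<\infty$.

**B2.** The variables $\xi$ and $\eta_{lt}$ are all independent, and $\xi$ has finite variance. For each $l$, the $\eta_{lt}$ are identically distributed with mean $0$ and variance $1$.

**B3.** Each sequence $(c_{lj})_{j\ge0}$ is nonnegative, nonincreasing and convex.

Condition **B2** allows the innovations to be skewed, discrete or without third moments, and their law may change with $l$. Condition **B3** holds for white noise and for AR(1) with $0\le\rho<1$. It also holds for fractionally integrated noise with parameter $0<d<1/2$. The class therefore contains exchangeable errors, as well as the sum of a random intercept, an AR(1) process and a measurement error, as in Diggle (1988). Our main result is the following.

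**Theorem 3.** *Assume **B1**–**B3**, and let $0<a\le b$.*

*(a) If $\phi$ is convex or concave, with Lipschitz constant $b$, then $\boldsymbol\Sigma_\phi\preceq60\,b^2\,\boldsymbol\Sigma$.*

*(b) If $\phi$ has slopes in $[a,b]$, then $\boldsymbol\Sigma_\phi\succeq\frac1{11}a^2(a/b)^{2/3}\,\boldsymbol\Sigma$.*

*In particular, the expectile score satisfies (1).*

The two slopes of the score would suggest a distortion of order $\lambda^2$. The true order is larger, because the score can nearly cancel one frequency of the errors.

**Theorem 4.** *Let $K^*(\tau)$ be the supremum of $K(\boldsymbol\Sigma_\tau,\boldsymbol\Sigma)$ over all errors that satisfy **B1**–**B3**. Then*

$$\lambda^{8/3}/210\ \le\ K^*(\tau)\ \le\ 660\,\lambda^{8/3}.$$

By Proposition 1, the worst-case efficiency of the working covariance $\boldsymbol S\boldsymbol\Sigma\boldsymbol S$ has exact order $\min(\tau,1-\tau)^{8/3}$.

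Some conditions on the errors are needed. For $\tau\neq1/2$, the distortion is infinite or unbounded in each of the following cases (see S5):

- Gaussian errors with coefficients $(1,1,0,\dots)$, which are monotone but not convex;
- Gaussian AR(1) errors with $\rho\to-1$;
- Gaussian white noise multiplied by an unobserved, nondegenerate subject-level scale, which is uncorrelated but not independent.

Finally, consider the $L_p$-quantiles of Chen (1996), with $q=p-1\ge0$. Their score is

$$\phi(u)=\psi_\tau(u-\vartheta)\operatorname{sign}(u-\vartheta)\,|u-\vartheta|^q,$$

where $\vartheta$ solves $\mathbb E\phi(\varepsilon_0)=0$. Quantiles correspond to $q=0$ and expectiles to $q=1$.

**Theorem 5.** *Let $q\ne1$ and $\tau\in(0,1)$. There is a sequence of exchangeable errors that satisfy **B1**–**B3** and have moments of all orders, along which*

$$\operatorname{Corr}(\varepsilon_0,\varepsilon_1)\to1\quad\text{and}\quad\operatorname{Corr}\{\phi(\varepsilon_0),\phi(\varepsilon_1)\}\to0.$$

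*Hence expectiles are the only $L_p$-quantiles for which $K(\boldsymbol\Sigma_\phi,\boldsymbol\Sigma)$ is bounded over **B1**–**B3**.*

## 4 Numerical illustration

For normal errors, put $\pi_\tau=\mathbb P(Z_0>\mu_\tau)$. The worst-case distortion in Theorem 1 becomes

$$K=1+\frac{(2\tau-1)^2\,\pi_\tau(1-\pi_\tau)}{\{1-\tau+(2\tau-1)\pi_\tau\}^2}.$$

**Table 1.** Worst-case efficiency of the errors' own correlation matrix, for normal errors, over all designs and all structures in **A2**. The last two rows are the same at $\tau$ and $1-\tau$.

| $\tau$ | 0.5 | 0.6 | 0.7 | 0.8 | 0.9 | 0.95 |
|---|---|---|---|---|---|---|
| $\mu_\tau$ | 0 | 0.162 | 0.337 | 0.549 | 0.862 | 1.140 |
| $K$ | 1 | 1.04 | 1.19 | 1.53 | 2.53 | 4.33 |
| $4K/(1+K)^2$ | 1 | 1.00 | 0.99 | 0.96 | 0.81 | 0.61 |

At each of the nine levels used by Barry et al. (2018), the efficiency is at least 81%. By Theorem 2(b), the corresponding worst case for quantile scores is zero at every level.

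## 5 Application

A working correlation is often selected for the mean and then used at other levels. Alternatively, the GEEE algorithm estimates an AR(1) parameter from the scores. For consecutive visits and constant scale, the population value of that estimate is

$$\alpha_\tau=\operatorname{Corr}\{\phi_\tau(\varepsilon_0),\phi_\tau(\varepsilon_1)\}.$$

The next theorem gives a guarantee for both practices.

**Theorem 6.** *Assume **B1**–**B3**, and let $K=K(\boldsymbol\Sigma_\tau,\boldsymbol\Sigma)\le660\lambda^{8/3}$.*

*(a) For every design and every working covariance $\boldsymbol V$, correctly specified or not,*

$$\tfrac1{11}\lambda^{-8/3}\,\mathcal V_{1/2}(\boldsymbol V)\preceq\mathcal V_\tau(\boldsymbol V)\preceq60\lambda^2\,\mathcal V_{1/2}(\boldsymbol V),\qquad \frac1K\le\frac{\operatorname{Eff}_\tau(\boldsymbol V)}{\operatorname{Eff}_{1/2}(\boldsymbol V)}\le K.$$

*(b) If the errors are AR(1) with $0\le\rho<1$, then $\operatorname{Eff}_\tau(\boldsymbol S\boldsymbol P_{\alpha_\tau}\boldsymbol S)\ge K^{-3}$ for every design.*

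Under strong correlation, modelling the dependence can reduce the variance of a within-subject effect by an arbitrarily large factor. Part (a) shows that every expectile inherits this gain, up to a factor that depends only on its level.

## 6 Conclusion

We established the premise of the GEEE in a precise form. The expectile score preserves the common correlation structures up to constants that do not depend on the innovation law, the strength of the dependence or the visit schedule. We found the optimal order of these constants in $\tau$, and their exact values for Gaussian copulas.

The results have limitations. The numbers 11 and 60 are not optimized, so the general guarantee is numerically much weaker than Table 1. The standardized errors must be stationary, and the working covariance in Proposition 1 uses the true scale function. The efficiency statements concern a large number of subjects. Autoregressions of order two with positive roots are a natural next case, and the present proof does not cover them.

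## References

Barry, A., Oualkacha, K. and Charpentier, A. (2018). A new GEE method to account for heteroscedasticity, using asymmetric least-square regressions. arXiv:1810.09214.

Cacoullos, T. (1982). On upper and lower bounds for the variance of a function of a random variable. *Ann. Probab.* 10, 799–809.

Chamberlain, G. (1987). Asymptotic efficiency in estimation with conditional moment restrictions. *J. Econometrics* 34, 305–334.

Chen, Z. (1996). Conditional $L_p$-quantiles and their application to the testing of symmetry in non-parametric regression. *Statist. Probab. Lett.* 29, 107–115.

Chernoff, H. (1981). A note on an inequality involving the normal distribution. *Ann. Probab.* 9, 533–535.

Diggle, P. J. (1988). An approach to the analysis of repeated measurements. *Biometrics* 44, 959–971.

Dittmann, I. and Granger, C. W. J. (2002). Properties of nonlinear transformations of fractionally integrated processes. *J. Econometrics* 110, 113–133.

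Granger, C. W. J. and Newbold, P. (1976). Forecasting transformed series. *J. R. Stat. Soc. B* 38, 189–203.

Ho, H.-C. and Hsing, T. (1997). Limit theorems for functionals of moving averages. *Ann. Probab.* 25, 1636–1669.

Houdré, C., Pérez-Abreu, V. and Surgailis, D. (1998). Interpolation, correlation identities, and inequalities for infinitely divisible variables. *J. Fourier Anal. Appl.* 4, 651–668.

Koike, T., Lin, L. and Wang, R. (2024). Invariant correlation under marginal transforms. arXiv:2306.11188.

Leng, C. and Zhang, W. (2014). Smoothing combined estimating equations in quantile regression for longitudinal data. *Stat. Comput.* 24, 123–136.

Liang, K.-Y. and Zeger, S. L. (1986). Longitudinal data analysis using generalized linear models. *Biometrika* 73, 13–22.

Marino, M. F. and Farcomeni, A. (2015). Linear quantile regression models for longitudinal experiments: an overview. *Metron* 73, 229–247.

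Newey, W. K. and Powell, J. L. (1987). Asymmetric least squares estimation and testing. *Econometrica* 55, 819–847.

Price, R. (1958). A useful theorem for nonlinear devices having Gaussian inputs. *IRE Trans. Inform. Theory* 4, 69–72.

Sang, H. and Sang, Y. (2017). Memory properties of transformations of linear processes. *Stat. Inference Stoch. Process.* 20, 79–103.

Steele, J. M. (1986). An Efron–Stein inequality for nonsymmetric statistics. *Ann. Statist.* 14, 753–758.

Watson, G. S. (1955). Serial correlation in regression analysis. I. *Biometrika* 42, 327–341.

Wu, W. B. (2005). Nonlinear system theory: another look at dependence. *Proc. Natl. Acad. Sci. USA* 102, 14150–14154.

## Supplementary material

Throughout, $z=e^{\mathrm i\omega}$ and $\hat c(\omega)=\sum_jc_jz^j$. A stationary process $U$ with summable autocovariances has spectral density $f_U(\omega)=\sum_k\operatorname{Cov}(U_0,U_k)z^k$, and

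$$\operatorname{Var}\Big(\sum_tv_tU_t\Big)=\frac1{2\pi}\int_{-\pi}^{\pi}|\hat v|^2f_U\,d\omega .$$

Pointwise inequalities between spectral densities therefore give Loewner inequalities. For $|\rho|<1$, the spectral density of $\boldsymbol P_\rho$ is

$$f_\rho(\omega)=\frac{u(\rho)}{u(\rho)^2\cos^2(\omega/2)+\sin^2(\omega/2)},\qquad u(\rho)=\frac{1-\rho}{1+\rho}. \tag{2}$$

### S1. Proof of Proposition 1

Let $k_1\boldsymbol R\preceq\boldsymbol\Sigma_\tau\preceq k_2\boldsymbol R$ with $k_2/k_1=K<\infty$, and let $\boldsymbol V=\boldsymbol S\boldsymbol R\boldsymbol S$. The eigenvalues $x$ of $\boldsymbol V^{-1/2}\boldsymbol\Omega\boldsymbol V^{-1/2}$ satisfy $x+k_1k_2/x\le k_1+k_2$. Hence $\boldsymbol D_0+k_1k_2\boldsymbol D_*\preceq(k_1+k_2)\boldsymbol D_1$. After a linear reparametrization, $\boldsymbol D_1=\mathbb I$. Then

$$\boldsymbol D_0\preceq(k_1+k_2)\mathbb I-k_1k_2\boldsymbol D_*\preceq\frac{(k_1+k_2)^2}{4k_1k_2}\boldsymbol D_*^{-1},$$

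which is the lower bound on the efficiency.

Conversely, fix a finite set of visits. Let $\boldsymbol u_1,\boldsymbol u_2$ be orthonormal eigenvectors of $\boldsymbol R^{-1/2}\boldsymbol\Sigma_\tau\boldsymbol R^{-1/2}$ for its extreme eigenvalues $k_1'\le k_2'$. Take $\boldsymbol S=\mathbb I$ and the single regressor $\boldsymbol R^{1/2}(\boldsymbol u_1+\boldsymbol u_2)$. The efficiency is then $4k_1'k_2'/(k_1'+k_2')^2$. As the set of visits grows, $k_2'/k_1'$ increases to $K$. ∎

### S2. Proofs of Theorems 1 and 2

**Theorem 1.** The Hermite expansion of $g$ gives

$$\boldsymbol\Sigma_\tau=\sum_{k\ge1}\kappa_k\boldsymbol R^{\circ k},\qquad\kappa_k\ge0,\qquad\kappa_1=(\mathbb Eg')^2,\qquad\sum_kk\kappa_k=\mathbb E(g'^2). \tag{3}$$

Each $\boldsymbol R^{\circ k}$ is positive semidefinite, so the lower bound follows.

For $\rho,\rho'\in[0,1)$, write $u=u(\rho)$ and $u'=u(\rho')$. Then $u(\rho\rho')=(u+u')/(1+uu')$, which lies between $\max(u,u')$ and $u+u'$. By (2), $f_{\rho\rho'}\le f_\rho+f_{\rho'}$. Thus $\boldsymbol P_{\rho\rho'}\preceq\boldsymbol P_\rho+\boldsymbol P_{\rho'}$, and this extends to $[0,1]$ by continuity. It follows that

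$$\boldsymbol R^{\circ k}=\int\boldsymbol P_{\rho_1\cdots\rho_k}\,\nu(d\rho_1)\cdots\nu(d\rho_k)\preceq k\boldsymbol R,$$

and (3) gives the upper bound.

For sharpness, take $\boldsymbol R=(1-\epsilon)\boldsymbol P_\rho+\epsilon\boldsymbol P_1$, with lag-one correlation $r_1$. For the difference of two adjacent visits, the ratio of the quadratic forms is $\sum_k\kappa_k(1-r_1^k)/(1-r_1)$. This tends to $\sum_kk\kappa_k$ as $\rho\to1$, uniformly in $\epsilon$. For the sum of $m$ consecutive visits, the ratio tends to $\sum_k\kappa_k\epsilon^{k-1}$ as $m\to\infty$. This tends to $\kappa_1$ as $\epsilon\to0$. ∎

**Theorem 2.** (a) Here $\kappa_1>0$ and $\kappa_2=(2\tau-1)^2\varphi(\mu_\tau)^2/2>0$, where $\varphi$ is the normal density. By (3), the score autocorrelations at lags one and two are the first two moments of a nondegenerate law on $\{\rho,\rho^2,\dots\}$. So the second exceeds the square of the first.

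(b) Let $\zeta$ be the normal $\tau$-quantile, and let $r_k$ be the autocorrelations of the quantile scores. The derivative of a bivariate normal distribution function in its correlation is the density. Hence

$$\tau(1-\tau)(1-r_k)=\frac1{2\pi}\int_{\rho^k}^1\frac{e^{-\zeta^2/(1+x)}}{\sqrt{1-x^2}}\,dx .$$

As $\rho\to1$, we get $r_1\to1$ and $(1-r_k)/(1-r_1)\to\sqrt k$.

Suppose that $K(\boldsymbol\Sigma^Q_\tau,\boldsymbol P_\alpha)\le K_0$ along a sequence $\rho\to1$, with $\alpha=\alpha(\rho)$. Testing on a single visit and on differences of two visits gives

$$1-\alpha\le K_0(1-r_1),\qquad\frac{1-\alpha^k}{1-\alpha}\le K_0\frac{1-r_k}{1-r_1}.$$

The first inequality forces $\alpha\to1$. The second then gives $k\le K_0\sqrt k$ for all $k$, which is impossible. ∎

### S3. Proof of Theorem 3

**Reductions.** Conditioning on $\xi$ gives

$$\boldsymbol\Sigma_\phi=\mathbb E\operatorname{Cov}\{(\phi(\varepsilon_t))_t\mid\xi\}+\operatorname{Var}\{\bar\phi(\xi)\}\,\boldsymbol P_1,\qquad\bar\phi(x)=\mathbb E\phi(x+\varepsilon_0-\xi).$$

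The function $\bar\phi$ inherits the slope bounds of $\phi$. So $\operatorname{Var}\bar\phi(\xi)\le b^2\operatorname{Var}\xi$ in case (a), and $\operatorname{Var}\bar\phi(\xi)\ge a^2\operatorname{Var}\xi$ in case (b). The hypotheses on $\phi$ are invariant under translation. We may therefore assume $\xi=0$.

Next, keep the first $N$ components and replace $c_{lj}$ by $(c_{lj}-c_{lN})_+$. This preserves **B3**. The resulting errors converge to $\varepsilon_t$ in $L^2$, and so do their Lipschitz transforms. We may therefore assume that there are finitely many components and that $c_{lj}=0$ for $j\ge N$. In part (a) we may take $\phi$ convex.

Write $f_\phi$ for the spectral density of $(\phi(\varepsilon_t))$, and $f=\sum_l|\hat c_l|^2$ for that of $(\varepsilon_t)$. Put

$$\delta_{lj}=c_{l,j-1}-c_{lj}\quad(j\ge1),\qquad h=|1-z|=2\sin(\omega/2).$$

By symmetry and continuity, it suffices to consider $\omega\in(0,\pi]$.

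**Lemma 1 (two exchanges).** *Let $\eta=(\eta_p)$ be a finite family of independent square-integrable variables. Let $p_1,\dots,p_4$ be distinct indices such that $\eta_{p_1},\eta_{p_2}$ have the same law and $\eta_{p_3},\eta_{p_4}$ have the same law. Let $\sigma$ and $\sigma'$ act on functions of $\eta$ by exchanging the first and the second pair. Let $F=\phi(u\cdot\eta)$ and $F'=\phi(v\cdot\eta)$, with $\phi$ convex and Lipschitz. If*

$$\Pi=(u_{p_1}-u_{p_2})(u_{p_3}-u_{p_4})(v_{p_1}-v_{p_2})(v_{p_3}-v_{p_4})\le0,$$

*then $\mathbb E[(F-\sigma F)(F'-\sigma'F')]\le0$.*

*Proof.* The operators $\sigma$ and $\sigma'$ are commuting self-adjoint involutions of $L^2$. So $\Delta=(1-\sigma)(1-\sigma')$ is self-adjoint and $\Delta^2=4\Delta$. Hence

$$\mathbb E[(F-\sigma F)(F'-\sigma'F')]=\mathbb E[F\,\Delta F']=\tfrac14\mathbb E[\Delta F\,\Delta F'].$$

Put $x=u\cdot\eta$, $\ y=(u_{p_1}-u_{p_2})(\eta_{p_1}-\eta_{p_2})$ and $y'=(u_{p_3}-u_{p_4})(\eta_{p_3}-\eta_{p_4})$. Then

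$$\Delta F=\phi(x)-\phi(x-y)-\phi(x-y')+\phi(x-y-y').$$

By convexity, this is a nonnegative multiple of $yy'$. The same argument applies to $F'$. So $\Delta F\,\Delta F'$ is a nonnegative multiple of $\Pi\,(\eta_{p_1}-\eta_{p_2})^2(\eta_{p_3}-\eta_{p_4})^2$. ∎

**Lemma 2 (increments).** *Suppose that the sequences $c_l$ are nonnegative, nonincreasing and finitely supported. If $\phi$ is convex with Lipschitz constant $b$, then*

$$h^2f_\phi(\omega)\le14\,b^2\sum_lc_{l0}^2 .$$

*Proof.* We pass from $\varepsilon_t$ to $\varepsilon_{t-1}$ by a chain of exchanges. Treat the components one after another. In component $l$, for $j=1,\dots,N$, exchange the current coefficients of $\eta_{lt}$ and $\eta_{l,t-j}$. Just before step $j$, the coefficients at times $t,t-1,t-2,\dots$ are

$$c_{l,j-1};\quad c_{l0},\dots,c_{l,j-2},\ c_{lj},\ c_{l,j+1},\dots$$

So step $j$ exchanges $c_{l,j-1}$ with $c_{lj}$. After step $N$ the coefficients are $0;c_{l0},c_{l1},\dots$, which are those of $\varepsilon_{t-1}$.

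Every array of coefficients in this chain has two properties:

(i) it is nonnegative, and it vanishes at times later than $t$;

(ii) in each component, it is a nondecreasing function of time on the times earlier than $t$.

Let $D_t=\phi(\varepsilon_t)-\phi(\varepsilon_{t-1})$. Telescoping along the chain gives $D_t=\sum_{l,j}D_{tlj}$. Here $D_{tlj}=F-\sigma F$, where $F$ is $\phi$ of the linear form just before step $(l,j)$, and $\sigma$ exchanges $\eta_{lt}$ with $\eta_{l,t-j}$. Since $|D_{tlj}|\le b\,\delta_{lj}|\eta_{lt}-\eta_{l,t-j}|$,

$$\mathbb ED_{tlj}^2\le2b^2\delta_{lj}^2. \tag{4}$$

Fix $k\ge1$ and consider $\mathbb E[D_{0li}D_{kl'j}]$. Let $u$ and $v$ be the arrays just before the two steps. The indices involved are

$$p_1=(l,0),\quad p_2=(l,-i),\quad p_3=(l',k),\quad p_4=(l',k-j).$$

We have $u_{p_1}-u_{p_2}=\delta_{li}\ge0$ and $v_{p_3}-v_{p_4}=\delta_{l'j}\ge0$. Property (i) for $u$ gives $u_{p_3}-u_{p_4}\le0$. Property (ii) for $v$ gives $v_{p_1}-v_{p_2}\ge0$. By Lemma 1, the expectation is nonpositive whenever the four indices are distinct.

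They fail to be distinct only if $l=l'$ and $j\in\{k,k+i\}$. In those cases we use (4) and the Cauchy–Schwarz inequality. With $\Gamma_k=\mathbb ED_0D_k$, we obtain

$$\sum_{k\ge1}(\Gamma_k)_+\le2b^2\sum_l\sum_{i,k\ge1}\delta_{li}(\delta_{lk}+\delta_{l,k+i})=b^2\sum_l\Big(3c_{l0}^2-\sum_j\delta_{lj}^2\Big),$$

because $\sum_j\delta_{lj}=c_{l0}$. Also

$$\Gamma_0\le b^2\,\mathbb E(\varepsilon_0-\varepsilon_{-1})^2=b^2\sum_l\Big(c_{l0}^2+\sum_j\delta_{lj}^2\Big).$$

Since $\Gamma_{-k}=\Gamma_k$, it follows that $\sum_{k\in\mathbb Z}(\Gamma_k)_+\le7b^2\sum_lc_{l0}^2$.

The spectral density of $(D_t)$ is $h^2f_\phi$, which vanishes at $\omega=0$. So $\sum_k\Gamma_k=0$, and

$$h^2f_\phi(\omega)=\sum_k\Gamma_k(1+\cos k\omega)\le2\sum_k(\Gamma_k)_+\le14b^2\sum_lc_{l0}^2.\qquad∎$$

The next two lemmas concern a single finitely supported sequence $c$ that satisfies **B3**, so that $\delta_1\ge\delta_2\ge\dots\ge0$. We have

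$$(1-z)\hat c=\sum_{j\ge1}\delta_j(1-z^j)=A_0-\mathrm iB_0,\qquad A_0=\sum_j\delta_j(1-\cos j\omega),\quad B_0=\sum_j\delta_j\sin j\omega.$$

Put $T=\lceil1/h-1/2\rceil\ge0$. Since $T<1/h+1/2$ and $\omega/h\le\pi/2$, we have $T\omega\le\pi$ and $Th\le2$.

**Lemma 3.** *We have $c_T\le A_0\le h|\hat c|$ and $\sum_{j<T}c_j\le4|\hat c|$.*

*Proof.* For every $n$,

$$\sum_{j=1}^n\cos j\omega=\frac{\sin\{(n+1/2)\omega\}}h-\frac12\le T.$$

So $\sum_{j=1}^n(1-\cos j\omega)\ge(n-T)_+$. Multiply by $\delta_n-\delta_{n+1}\ge0$ and sum over $n$. This gives $A_0\ge\sum_{j>T}\delta_j=c_T$. The bound $A_0\le h|\hat c|$ is immediate.

Let $Q(x)=\sin x+\frac\pi2(1-\cos x)$. The function $Q(x)-x$ vanishes at $0$ and $\pi$. Its derivative, $\sin(x/2)\{\pi\cos(x/2)-2\sin(x/2)\}$, changes sign once on $(0,\pi)$, from positive to negative. So $Q(x)\ge x$ on $[0,\pi]$. Moreover, $Q\ge\pi/2-\sqrt{1+\pi^2/4}>-0.3$ everywhere. Therefore

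$$h\sum_{j<T}c_j=h\sum_j\delta_j\min(j,T)\le\sum_{j\le T}\delta_jQ(j\omega)+2c_T\le B_0+\frac\pi2A_0+2.3\,c_T .$$

Now use $c_T\le A_0$ and $1+(\pi/2+2.3)^2<16$. By the Cauchy–Schwarz inequality, the right side is at most $4\sqrt{A_0^2+B_0^2}=4h|\hat c|$. ∎

**Proof of part (a).** Fix $\omega$, and hence $T$. Let $\mathcal F_s$ be generated by all innovations up to time $s$. Write

$$\phi(\varepsilon_t)=U_t+W_t,\qquad W_t=\mathbb E[\phi(\varepsilon_t)\mid\mathcal F_{t-T}].$$

We have $W_t=\tilde\phi(\sum_l\sum_{j\ge T}c_{lj}\eta_{l,t-j})$, where $\tilde\phi$ is an average of translates of $\phi$. So $\tilde\phi$ is convex with Lipschitz constant $b$. Lemma 2 for the sequences $(c_{l,T+j})_{j\ge0}$, followed by Lemma 3, gives

$$f_W(\omega)\le14b^2h^{-2}\sum_lc_{lT}^2\le14b^2f(\omega).$$

Next, $U_t=\sum_{0\le j<T}M_{t,t-j}$, where $M_{ts}=\mathbb E[\phi(\varepsilon_t)\mid\mathcal F_s]-\mathbb E[\phi(\varepsilon_t)\mid\mathcal F_{s-1}]$. Terms with different $s$ are orthogonal. By stationarity,

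$$f_U(\omega)=\mathbb E\Big|\sum_{j<T}z^jM_{j0}\Big|^2=\mathbb E\operatorname{Var}(Y\mid\mathcal F_{-1}),\qquad Y=\sum_{j<T}z^j\,\mathbb E[\phi(\varepsilon_j)\mid\mathcal F_0].$$

Given $\mathcal F_{-1}$, the variable $Y$ is a function of the independent variables $(\eta_{l0})_l$. It is Lipschitz in $\eta_{l0}$ with constant $b\sum_{j<T}c_{lj}$.

The Efron–Stein inequality (Steele, 1986) states that $\operatorname{Var}Y\le\frac12\sum_l\mathbb E|Y-Y^{(l)}|^2$, where $Y^{(l)}$ uses an independent copy of the $l$-th variable. With Lemma 3, it gives

$$f_U(\omega)\le b^2\sum_l\Big(\sum_{j<T}c_{lj}\Big)^2\le16b^2f(\omega).$$

Finally, $\sqrt{f_\phi}\le\sqrt{f_U}+\sqrt{f_W}$ and $(4+\sqrt{14})^2<60$. ∎

**Lemma 4.** *Let $w_j\in[a,b]$ and $\theta=(a/b)^{1/3}$. Then*

$$\Big|\sum_jw_j\delta_j(1-z^j)\Big|^2\ge\frac{a^2\theta^2}{11}\Big|\sum_j\delta_j(1-z^j)\Big|^2 .$$

*Proof.* Write the sum on the left as $A-\mathrm iB$, so that $A\ge aA_0\ge0$. Let $P=\sum_j\delta_j(\sin j\omega)_+$. Since $\sin j\omega\ge0$ for $j\le T$, Lemma 3 gives $\sum_j\delta_j(\sin j\omega)_-\le c_T\le A_0$. Hence $|B_0|\le\max(P,A_0)$. We claim that

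$$aP\le|B|+3A/\theta. \tag{5}$$

We use the inequality $\sin x\le2(1-\cos x)/x$, valid on $(0,\pi]$.

If $\omega\ge\theta$, this inequality gives $P\le2A_0/\omega+c_T\le3A_0/\theta$, and (5) follows.

Suppose now that $\omega<\theta$. We have $aP\le B+L$, where $L=\sum_jw_j\delta_j(\sin j\omega)_-$. For $k\ge1$, let

$$J_k=\{j:2\pi k-\theta<j\omega<2\pi k\},\qquad J_k'=\{j:2\pi k-\tfrac{3\pi}2\le j\omega\le2\pi k-\tfrac\pi2\}.$$

Outside the sets $J_k$, we have $(\sin j\omega)_-\le2(1-\cos j\omega)/\theta$. These indices contribute at most $2A/\theta$ to $L$.

On $J_k$ we have $(\sin j\omega)_-\le\theta$. Since $\omega<\theta\le1$,

$$|J_k|\le\theta/\omega+1\le2\theta/\omega,\qquad|J_k'|\ge\pi/\omega-1\ge2/\omega .$$

Every index of $J_k'$ precedes every index of $J_k$. The sequence $\delta$ is nonincreasing, and $1-\cos j\omega\ge1$ on $J_k'$. Thus

$$\sum_{j\in J_k}\delta_j\le\theta\sum_{j\in J_k'}\delta_j(1-\cos j\omega).$$

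The sets $J_k'$ are disjoint, so the sets $J_k$ together contribute at most $b\theta^2A_0\le A/\theta$ to $L$. This proves (5).

It follows that $a|B_0|\le|B|+3A/\theta$. Therefore

$$a^2(A_0^2+B_0^2)\le A^2+(|B|+3A/\theta)^2\le11(A^2+B^2)/\theta^2.\qquad∎$$

**Proof of part (b).** Let $g_{lj}=\mathbb E[\phi(\varepsilon_0)\eta_{l,-j}]$, which vanishes unless $0\le j<N$. For $j\ge1$, let $\sigma$ exchange $\eta_{l,1-j}$ and $\eta_{l,-j}$, and let $y=\eta_{l,1-j}-\eta_{l,-j}$. Then $\sigma y=-y$, $\ \sigma\varepsilon_0=\varepsilon_0-\delta_{lj}y$ and $\mathbb Ey^2=2$. Hence

$$g_{l,j-1}-g_{lj}=\mathbb E[\phi(\varepsilon_0)y]=\tfrac12\mathbb E\big[\{\phi(\varepsilon_0)-\phi(\varepsilon_0-\delta_{lj}y)\}\,y\big]=w_{lj}\delta_{lj}$$

for some $w_{lj}\in[a,b]$. So $(1-z)\hat g_l=\sum_jw_{lj}\delta_{lj}(1-z^j)$. Lemma 4 gives $|\hat g_l|^2\ge a^2\theta^2|\hat c_l|^2/11$.

Project $\sum_tv_t\phi(\varepsilon_t)$ on the orthonormal family $(\eta_{ls})$. Bessel's inequality gives

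$$\boldsymbol v^{\mathsf T}\boldsymbol\Sigma_\phi\boldsymbol v\ge\frac1{2\pi}\int_{-\pi}^\pi|\hat v|^2\sum_l|\hat g_l|^2\,d\omega\ge\frac{a^2\theta^2}{11}\,\boldsymbol v^{\mathsf T}\boldsymbol\Sigma\boldsymbol v.\qquad∎$$

### S4. Proof of Theorem 4

The upper bound is Theorem 3. The lower bound is trivial at $\tau=1/2$. Replacing $\varepsilon$ by $-\varepsilon$ exchanges $\tau$ and $1-\tau$, so we assume $\tau<1/2$. For $r>0$, let $\phi^{(r)}$ vanish at $r$, with slope $b$ to the left of $r$ and slope $a$ to the right.

**Step 1: placing the expectile at $r$.** Let $c$ and $c'$ be nonzero, finitely supported sequences that satisfy **B3**, with $c_0'\le r$. Put

$$Y_t=\sum_jc_j\zeta_{t-j}+\sum_jc_j'\zeta'_{t-j},$$

where all the $\zeta_t,\zeta_t'$ are independent Bernoulli variables with mean $p$. For small $p$, we have $\mathbb E\phi^{(r)}(Y_0)<0$.

Let $\xi$ be independent of $Y$, equal to $M$ with probability $p'$ and to $0$ otherwise. For each $p'\in(0,1)$ there is an $M>0$ with $\mathbb E\phi^{(r)}(Y_0+\xi)=0$. After standardizing the innovations, $\varepsilon_t=Y_t+\xi$ satisfies **B1**–**B3**, and its score is $\phi^{(r)}$.

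Call $\boldsymbol v$ a contrast if $\sum_tv_t=0$. For a contrast, $\boldsymbol v^{\mathsf T}\boldsymbol\Sigma\boldsymbol v=\operatorname{Var}\sum_tv_tY_t$, and

$$\boldsymbol v^{\mathsf T}\boldsymbol\Sigma_\tau\boldsymbol v=(1-p')\operatorname{Var}\sum_tv_t\phi^{(r)}(Y_t)+p'\operatorname{Var}\sum_tv_t\phi^{(r)}(Y_t+M).$$

The last variance is bounded uniformly in $M$. So the second term vanishes as $p'\to0$.

**Step 2: rare innovations.** Put $g_j=\phi^{(r)}(c_j)-\phi^{(r)}(0)$, and note that $\phi^{(r)}(c_j')-\phi^{(r)}(0)=bc_j'$. For fixed $\boldsymbol v$, only finitely many Bernoulli variables are involved. Two or more of them are nonzero with probability $O(p^2)$. Letting $p'\to0$ and then $p\to0$ therefore gives

$$\frac{\boldsymbol v^{\mathsf T}\boldsymbol\Sigma_\tau\boldsymbol v}{\boldsymbol v^{\mathsf T}\boldsymbol\Sigma\boldsymbol v}\to\frac{\int|\hat v|^2(|\hat g|^2+b^2|\hat c'|^2)}{\int|\hat v|^2(|\hat c|^2+|\hat c'|^2)}.$$

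Let $\Lambda=(|\hat g|^2+b^2|\hat c'|^2)/(|\hat c|^2+|\hat c'|^2)$. The denominator is positive, so $\Lambda$ is continuous. First differences of long truncated cosines are contrasts that concentrate at any chosen frequency in $(0,\pi]$. Hence $K^*(\tau)\Lambda(\omega)\ge\Lambda(\omega')$ for all $\omega,\omega'\in(0,\pi]$, and by continuity also for $\omega'=0$.

Take $c_j'=\epsilon(1-j\epsilon^2)_+$ and let $\epsilon\to0$. Then $\hat c'(0)\to\infty$, whereas $|\hat c'(\omega)|\le2\epsilon/h\to0$. We conclude that

$$K^*(\tau)\,|\hat g(\omega)|^2\ge b^2|\hat c(\omega)|^2\qquad(0<\omega\le\pi). \tag{6}$$

**Step 3: cancelling one frequency.** Let $\theta=\lambda^{-1/3}$ and $\chi=(\lambda-1)(1-\cos\theta)$. For a large integer $n$, put

$$\omega=2\pi/n,\qquad r=\lceil\theta/\omega\rceil,\qquad c_j=(n-j)_++\chi\omega^{-2}\,\mathbb 1(j=0).$$

This sequence satisfies **B3**. We have $g_{j-1}-g_j=a\delta_j$ for $j\le n-r$, and $g_{j-1}-g_j=b$ for $n-r<j\le n$. Since $z^n=1$,

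$$(1-z)\hat c=n+\chi\omega^{-2}(1-z),\qquad(1-z)\hat g=a(1-z)\hat c+(b-a)\sum_{k=0}^{r-1}(1-z^{-k}).$$

As $n\to\infty$, we get $\omega(1-z)\hat c\to2\pi-\mathrm i\chi$, and

$$\omega(1-z)\hat g\to a(2\pi-\mathrm i\chi)+(b-a)\{\theta-\sin\theta+\mathrm i(1-\cos\theta)\}.$$

The imaginary part is zero by the choice of $\chi$. Since $\theta-\sin\theta\le\theta^3/6$, the real part lies in $(0,\,a(2\pi+1/6)]$, and $(2\pi+1/6)^2<42$.

On the other hand, $1-\cos\theta\ge0.45\,\theta^2$ for $\theta\le1$, so $\chi\ge0.45(\lambda^{1/3}-1)$. By the Cauchy–Schwarz inequality,

$$\lambda^{2/3}\le(1+\chi/0.45)^2\le5(4\pi^2+\chi^2).$$

Inequality (6) now gives $K^*(\tau)\ge\lambda^2\cdot\lambda^{2/3}/(5\cdot42)=\lambda^{8/3}/210$. ∎

### S5. The three counterexamples and Theorem 5

**Counterexamples.** The infimum in the definition of $K$ is at most the ratio of the one-visit variances. It therefore suffices to show that the supremum is infinite or unbounded.

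For standard Gaussian errors, (3) gives $\boldsymbol\Sigma_\tau\succeq\kappa_2\boldsymbol R^{\circ2}$ with $\kappa_2>0$. For the coefficients $(1,1,0,\dots)$, the spectral densities of $\boldsymbol R$ and $\boldsymbol R^{\circ2}$ are $1+\cos\omega$ and $1+\frac12\cos\omega$. Their ratio is unbounded near $\pi$. For AR(1) errors, $f_{\rho^2}(0)/f_\rho(0)\to\infty$ as $\rho\to-1$.

In the third case, the conditional mean of the score is a strictly monotone function of the scale. So $\boldsymbol\Sigma_\tau\succeq\epsilon\boldsymbol P_1$ for some $\epsilon>0$, whereas $\boldsymbol\Sigma$ is a multiple of the identity.

**Theorem 5.** Let $\varepsilon_t=\xi+e_t$, where the $e_t$ are i.i.d. and independent of $\xi$. Let $H$ equal $M$ with probability $M^{-s}$ and $0$ otherwise, and let $M\to\infty$.

In both constructions below, $s>q$. Hence, for each fixed $\vartheta$, the mean score converges to the mean score of a standard normal variable. That limit is strictly decreasing in $\vartheta$ and changes sign, so the roots $\vartheta$ converge. The covariance of two scores is $\operatorname{Var}\mathbb E[\phi(\varepsilon_0)\mid\xi]$.

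If $q<1$, take $\xi=H$, standard normal $e_t$, and $2q<s<2$. Then $\operatorname{Var}\xi\to\infty$, so the error correlation tends to $1$. The covariance of two scores is $O(M^{2q-s})\to0$, while their variance stays away from zero.

If $q>1$, take a standard normal $\xi$, copies $e_t$ of $H$, and $\max(2,q)<s<2q$. Then $\operatorname{Var}e_0\to0$, so the error correlation tends to $1$. The covariance of two scores stays bounded, because $|\mathbb E[\phi(\varepsilon_0)\mid\xi]|\le C(1+|\xi|^q+M^{q-s})$. Their variance is at least of order $M^{2q-s}\to\infty$.

In both cases the score correlation tends to $0$. Testing on one visit and on the difference of two visits shows that $K(\boldsymbol\Sigma_\phi,\boldsymbol\Sigma)\to\infty$. ∎

### S6. Proof of Theorem 6

(a) Suppose that $k_1\boldsymbol\Sigma\preceq\boldsymbol\Sigma_\tau\preceq k_2\boldsymbol\Sigma$. At level $1/2$, we have $\bar\psi_{1/2}^{-2}\boldsymbol\Sigma_{1/2}=\boldsymbol\Sigma$. The definitions then give

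$$k_1\mathcal V_{1/2}(\boldsymbol V)\preceq\bar\psi_\tau^2\,\mathcal V_\tau(\boldsymbol V)\preceq k_2\mathcal V_{1/2}(\boldsymbol V),\qquad k_1\mathcal V^*_{1/2}\preceq\bar\psi_\tau^2\,\mathcal V^*_\tau\preceq k_2\mathcal V^*_{1/2}.$$

The first assertion follows from (1) and $\bar\psi_\tau\in[a,b]$. The second follows by choosing $k_2/k_1=K$.

(b) We have

$$u(\alpha_\tau)=\frac{\operatorname{Var}\{\phi_\tau(\varepsilon_0)-\phi_\tau(\varepsilon_1)\}}{\operatorname{Var}\{\phi_\tau(\varepsilon_0)+\phi_\tau(\varepsilon_1)\}},\qquad u(\rho)=\frac{\operatorname{Var}(\varepsilon_0-\varepsilon_1)}{\operatorname{Var}(\varepsilon_0+\varepsilon_1)}.$$

So $x=u(\alpha_\tau)/u(\rho)$ lies in $[1/K,K]$. By (2), the ratio $f_\rho/f_{\alpha_\tau}$ lies between $x$ and $1/x$. Hence $K(\boldsymbol P_\rho,\boldsymbol P_{\alpha_\tau})\le K^2$, and therefore $K(\boldsymbol\Sigma_\tau,\boldsymbol P_{\alpha_\tau})\le K^3$. Proposition 1 gives an efficiency of at least $4K^3/(1+K^3)^2\ge K^{-3}$. ∎
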